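# An Elementary Proof of the Trajectory Theorem for Complementarity Problems with $P_0$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:R^n\to R^n$ be a continuous $P_0$-function, and let
$$F(x,y)=(x_1y_1,\dots,x_ny_n,\;y-f(x)).$$
Assuming strict feasibility and a properness condition on $F$, Kojima, Megiddo and Noma proved that for $a>0$ and $b\ge 0$ the solutions of
$$F(x,y)=t(a,b)\quad\text{and}\quad (x,y)\ge 0\qquad(t>0)$$
form a continuous trajectory. As $t\to0$, the trajectory stays bounded, its limit points solve the complementarity problem, and it converges if $f$ is affine. Their proof uses Brouwer's invariance of domain and the triangulation of real algebraic varieties. We give a short proof of the whole theorem, under the same hypotheses, that needs neither algebraic topology nor real algebraic geometry. Existence comes from the intermediate value theorem, applied to one coordinate at a time. Convergence comes from counting the roots of a polynomial in one variable.

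## 1. Introduction

Write $R^n_+$ and $R^n_{++}$ for the sets of nonnegative and of positive vectors in $R^n$. Given a continuous mapping $f:R^n\to R^n$, the *complementarity problem* $CP[f]$ asks for a zero in $R^{2n}_+$ of the mapping
$$F(z)=(x_1y_1,\dots,x_ny_n,\;y-f(x)),\qquad z=(x,y).\tag{1}$$
A continuation method fixes $c=(a,b)\in R^n_{++}\times R^n_+$ and follows the solutions of
$$F(z)=tc\quad\text{and}\quad z\ge0\tag{2}$$
as $t$ decreases to zero. Put
$$B_{++}[f]=\{y-f(x):(x,y)>0\}.$$
Kojima, Megiddo and Noma [6] justified the method under the following hypotheses, which form their Condition 1.5.

**Condition 1.1.**

(i) $f$ is a $P_0$-function: whenever $x\ne x'$, some index $i$ satisfies $x_i\neq x_i'$ and $(x_i-x_i')(f_i(x)-f_i(x'))\ge0$.

(ii) There is an $\tilde x>0$ with $f(\tilde x)>0$.

(iii) For each compact set $D\subset R^n_+\times B_{++}[f]$, the set $F^{-1}(D)=\{z\in R^{2n}_+:F(z)\in D\}$ is bounded.

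**Remark 1.2.** The set $B_{++}[f]$ is the union of the sets $\{v:v>-f(x)\}$ over all $x>0$, so it is open. Taking $x=\tilde x$ shows that it contains $R^n_+$.

The main theorem of [6], numbered 4.4 there, says that under Condition 1.1 the solutions of (2) form a trajectory leading to solutions of $CP[f]$, and that this trajectory converges when $f$ is affine. It is restated in full as Theorem 4.3 below.

Two steps of the original proof depend on deep results. Existence and continuity are obtained from the invariance of domain. Convergence is obtained from the triangulation of real algebraic varieties or, following a referee's suggestion [6, Remark 4.5], from the finiteness of the number of their connected components. Later work placed such trajectories in wider settings. Monteiro and Pang [8] treated mixed problems through the theory of local homeomorphisms, and Gowda and Tawhid [4] treated general $P_0$-equations; see also Facchinei and Pang [2, Chapter 11]. Every proof of the full theorem known to us uses both a topological theorem of Brouwer type and a structure theorem for real algebraic or semialgebraic sets.

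The proof given here uses neither, and it quotes nothing beyond elementary analysis and linear algebra. For existence, we enclose all possible solutions in a box. On the box, a relaxed problem can always be solved, one coordinate at a time, and a connectedness argument keeps its solution away from the boundary. For convergence, we observe that any finite number of oscillations of the trajectory survives a small change of $c$. After a suitable change, each oscillation produces a root of a nonzero polynomial of bounded degree.

Several ingredients come from earlier work.

- Unique solvability of the box problem for a $P$-function is classical [2]. Existence is usually taken from the theorem of Hartman and Stampacchia [5], which rests on Brouwer's fixed point theorem. The induction that we use in its place follows Dini's proof of the implicit function theorem (see Krantz and Parks [7]). Fearnley, Gordon, Mehta and Savani [3] use a similar recursion on slices for contraction maps and related problems.
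- The dimension count in Lemma 4.1 is classical. Applying it to a polynomial mapping together with one coordinate, and perturbing the right-hand side to keep the resulting relation nontrivial, is an idea of Wooley [10]. He used it to count nonsingular solutions of congruences; see the exposition by Bafna, Sudan, Velusamy and Xiang [1].
- The line segment used in Lemma 3.2 and the short deductions of (ii) and (iii) of Theorem 4.3 are those of [6].

Our contribution is the combination of these ideas into an elementary proof of the theorem.

Section 2 collects the notation. Section 3 constructs the trajectory. Section 4 treats its limit and completes the proof of the theorem.

## 2. Symbols and Notation

$W=R^n_{++}\times B_{++}[f]$: the set of admissible right-hand sides. By Remark 1.2, it is open and contains $R^n_{++}\times R^n_+$.

$w=(u,v)$: a point of $W$, with $u,v\in R^n$.

$C=\{tc:t>0\}$: the half-line through $c\in R^n_{++}\times R^n_+$.

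$K=[l,r]^n$: a box with $l<r$. Its interior is $\operatorname{int}K=(l,r)^n$.

$P$-function on $K$: a mapping $g:K\to R^n$ such that, for any distinct $x,x'\in K$, some index $i$ satisfies $(x_i-x_i')(g_i(x)-g_i(x'))>0$.

## 3. The Existence of the Trajectory

Condition 1.1 is in force from now on. In this section we solve the system
$$F(z)=w\quad\text{and}\quad z\ge0\tag{3}$$
for every $w\in W$. We begin with the problem on a box.

**Lemma 3.1.** *Let $K=[l,r]^n$, and let $D$ be a subset of a Euclidean space. Suppose that $g:K\times D\to R^n$ is continuous and that $g(\cdot,w)$ is a $P$-function for every $w\in D$. Then, for every $w\in D$, exactly one point $x=\xi(w)$ of $K$ satisfies*
$$(s-x_i)\,g_i(x,w)\ge0\quad\text{for all } s\in[l,r]\text{ and } i=1,\dots,n.\tag{4}$$
*The mapping $\xi:D\to K$ is continuous.*

*Proof:* Suppose that $x$ and $x'$ both satisfy (4). Take $s=x_i'$ in the inequality for $x$, take $s=x_i$ in the inequality for $x'$, and add. This gives
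$$(x_i-x_i')(g_i(x,w)-g_i(x',w))\le0\quad\text{for every } i,$$
so $x=x'$.

Continuity follows once existence is known. Indeed, if $w^k\to w$ in $D$, then every limit point of $\xi(w^k)$ in the compact set $K$ satisfies (4), and so equals $\xi(w)$.

We prove existence by induction on $n$. Fix $w$, and regard the last coordinate $x_n=\theta\in[l,r]$ as the parameter. For each $\theta$, the mapping $(g_1,\dots,g_{n-1})$ is a $P$-function of $(x_1,\dots,x_{n-1})$, because the index in the definition cannot be $n$ when $x_n=x_n'$. The lemma in dimension $n-1$ therefore gives a continuous curve $\eta(\theta)\in K$, with last coordinate $\theta$, that satisfies (4) for all $i<n$. (When $n=1$, simply put $\eta(\theta)=\theta$.)

The function $h(\theta)=g_n(\eta(\theta),w)$ is continuous. If $h(l)\ge0$, take $\theta=l$. Otherwise, if $h(r)\le0$, take $\theta=r$. In the remaining case $h(l)<0<h(r)$, and we take a zero $\theta$ of $h$. In each case $\eta(\theta)$ satisfies (4) for $i=n$ too. ∎

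**Lemma 3.2.** *For every $w\in W$, the system (3) has exactly one solution $Z(w)$. The mapping $Z$ is continuous on $W$.*

*Proof:* Fix $\bar w=(\bar u,\bar v)\in W$. Since $\bar v\in B_{++}[f]$, there is a $\hat z>0$ with $F(\hat z)\in R^n_{++}\times\{\bar v\}$. The segment from $F(\hat z)$ to $\bar w$ lies in the open set $W$. For small $\delta>0$, its closed $\delta$-neighborhood $D$ is thus a compact convex subset of $W$. As $D$ is a neighborhood of $\bar w$, it suffices to prove the assertions on $D$.

The set $F^{-1}(D)$ is closed, and it is bounded by (iii) of Condition 1.1. All its points are positive, because their products $x_iy_i$ are positive. Hence there is a box $K=[l,r]^n$ with $l>0$ such that
$$x\in\operatorname{int}K\quad\text{for every }(x,y)\in F^{-1}(D).\tag{5}$$
For $x\in K$ and $w=(u,v)\in D$, define
$$g_i(x,w)=f_i(x)+v_i-\frac{u_i}{x_i}\qquad(i=1,\dots,n).$$
If $x,x'\in K$ are distinct and $i$ is the index given by (i) of Condition 1.1, then
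$$(x_i-x_i')(g_i(x,w)-g_i(x',w))\ge\frac{u_i(x_i-x_i')^2}{x_ix_i'}>0.$$
So Lemma 3.1 applies and gives a continuous mapping $\xi:D\to K$. We claim that, for $w\in D$, the following statements are equivalent:

(a) the system (3) has a solution;

(b) $\xi(w)\in\operatorname{int}K$;

(c) $g(\xi(w),w)=0$.

If $(x,y)$ solves (3), then $x\in\operatorname{int}K$ by (5), and $g(x,w)=0$. Thus $x$ satisfies (4), and the solution must be
$$(x,y)=\big(\xi(w),\,f(\xi(w))+v\big).\tag{6}$$
So (a) implies (b). If (b) holds, the factor $s-x_i$ in (4) takes both signs, which gives (c). If (c) holds, the point (6) has $y_i=u_i/x_i>0$ for every $i$, so it solves (3). This proves the claim.

The set of $w\in D$ for which these statements hold is open in $D$ by (b), is closed in $D$ by (c), and contains $F(\hat z)$ by (a). Since $D$ is connected, this set is all of $D$. Formula (6) shows that the solution is unique and continuous in $w$. ∎

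## 4. The Limit of the Trajectory

Two more lemmas show that the trajectory cannot oscillate indefinitely when $f$ is affine. The argument is the same for any polynomial $f$, so we give it in that form.

**Lemma 4.1.** *For any real polynomials $p_1,\dots,p_{m+1}$ in $m$ variables, there is a nonzero real polynomial $Q$ such that $Q(p_1,\dots,p_{m+1})$ vanishes identically.*

*Proof:* Let $d$ be a positive integer that bounds the degrees of the $p_i$, and let $L$ be a positive integer. Consider the $(L+1)^{m+1}$ products
$$p_1^{k_1}\cdots p_{m+1}^{k_{m+1}}\qquad(0\le k_i\le L).$$
They have degree at most $(m+1)dL$, so they lie in a vector space of dimension at most $((m+1)dL+1)^m$. For large $L$, their number exceeds this dimension. A nontrivial linear relation among them supplies the coefficients of $Q$. ∎

**Lemma 4.2.** *Suppose that the components of $f$ are polynomials, and let $c\in R^n_{++}\times R^n_+$. Then every coordinate $Z_j$ of $Z$ satisfies*
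$$\liminf_{t\downarrow0}Z_j(tc)=\limsup_{t\downarrow0}Z_j(tc).$$

*Proof:* Apply Lemma 4.1 to the $2n+1$ polynomials $F_1(z),\dots,F_{2n}(z),z_j$, and substitute $z=Z(w)$. We obtain a nonzero polynomial $Q$, of total degree $N$ say, such that
$$Q(w,Z_j(w))=0\quad\text{for every } w\in W.\tag{7}$$

Suppose that the lower and upper limits differ, and choose real numbers $\alpha<\beta$ strictly between them. Then there are $t_0>t_1>\dots>t_{N+1}>0$ such that the inequalities
$$Z_j(t_kw)<\alpha\quad(k\text{ even}),\qquad Z_j(t_kw)>\beta\quad(k\text{ odd})\tag{8}$$
hold for $w=c$. By the continuity of $Z$, they hold for all $w$ in an open ball around $c$. Since $c\ge0$, this ball meets $R^{2n}_{++}$ in a nonempty open set $U$. A nonzero polynomial cannot vanish on a nonempty open set, so we can fix
$$(w,s)\in U\times(\alpha,\beta)\quad\text{with}\quad Q(w,s)\ne0.$$

The half-line $\{tw:t>0\}$ lies in $R^{2n}_{++}\subset W$. By (8) and the intermediate value theorem, each of the $N+1$ disjoint intervals $(t_{k+1},t_k)$ contains a $t$ with $Z_j(tw)=s$. By (7), each such $t$ is a root of the polynomial $t\mapsto Q(tw,s)$. But this polynomial has degree at most $N$ and is nonzero at $t=1$, so it has at most $N$ roots. This is a contradiction. ∎

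The theorem now follows.

**Theorem 4.3** (Kojima, Megiddo and Noma [6, Theorem 4.4])**.** *Let $f:R^n\to R^n$ be continuous and satisfy Condition 1.1, and let $c\in R^n_{++}\times R^n_+$.*

(i) *The system (2) has exactly one solution $z(t)$ for each $t>0$, and $z(t)$ depends continuously on $t$. Thus $F^{-1}(C)=\{z(t):t>0\}$ is a trajectory.*

(ii) *The set $\{z(t):0<t<t^0\}$ is bounded for each $t^0>0$. In particular, $z(t)$ has a limit point as $t\to0$.*

(iii) *All limit points of $z(t)$ as $t\to0$ solve $CP[f]$.*

(iv) *If $f(x)=Mx+q$, or more generally if the components of $f$ are polynomials, then $z(t)$ tends to a solution of $CP[f]$ as $t\to0$.*

*Proof:* Since $C\subset W$, Lemma 3.2 gives (i) with $z(t)=Z(tc)$.

By Remark 1.2, the segment $\{tc:0\le t\le t^0\}$ is a compact subset of $R^n_+\times B_{++}[f]$. Its preimage is bounded by (iii) of Condition 1.1, which proves (ii).

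If $\bar z$ is a limit point, passing to the limit in (2) gives $F(\bar z)=0$ and $\bar z\ge0$. This proves (iii).

If $f$ is polynomial, then (ii) and Lemma 4.2 show that every coordinate of $z(t)$ has a finite limit. Together with (iii), this proves (iv). ∎

## 5. Concluding Remarks

The mapping $F$ sends $R^{2n}_{++}$ into $W$, and $Z$ sends $W$ into $R^{2n}_{++}$. Lemma 3.2 therefore also shows that $F$ is a homeomorphism from $R^{2n}_{++}$ onto $W$, which is Lemma 4.3(ii) of [6]. This fact, Remark 1.2 and Theorem 4.3 are all that the analysis of the algorithms in Sections 5–7 of [6] takes from Section 4 of that paper. That analysis can thus be based on the present proof without change.

We do not claim the polynomial case of (iv) as a new result. It also follows from the theory of semialgebraic sets, and Sznajder and Gowda [9] treat the corresponding question for the trajectory of regularized solutions. We have included it because it requires no additional argument.

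## References

[1] M. Bafna, M. Sudan, S. Velusamy and D. Xiang, "Elementary analysis of isolated zeroes of a polynomial system," arXiv:2102.00602, 2021.

[2] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vols. I and II, Springer, New York, 2003.

[3] J. Fearnley, S. Gordon, R. Mehta and R. Savani, "Unique end of potential line," arXiv:1811.03841, 2018.

[4] M. S. Gowda and M. A. Tawhid, "Existence and limiting behavior of trajectories associated with $P_0$-equations," *Comput. Optim. Appl.* **12** (1999) 229–251.

[5] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.* **115** (1966) 271–310.

[6] M. Kojima, N. Megiddo and T. Noma, "Homotopy continuation methods for nonlinear complementarity problems," *Math. Oper. Res.* **16** (1991) 754–774.

[7] S. G. Krantz and H. R. Parks, *The Implicit Function Theorem: History, Theory, and Applications*, Birkhäuser, Boston, 2002.

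[8] R. D. C. Monteiro and J.-S. Pang, "Properties of an interior-point mapping for mixed complementarity problems," *Math. Oper. Res.* **21** (1996) 629–654.

[9] R. Sznajder and M. S. Gowda, "On the limiting behavior of the trajectory of regularized solutions of a $P_0$-complementarity problem," in: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, M. Fukushima and L. Qi, Eds., Kluwer, Dordrecht, 1999.

[10] T. D. Wooley, "A note on simultaneous congruences," *J. Number Theory* **58** (1996) 288–297.
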